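\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\L{\mathcal{L}}
\def\M{\mathcal{M}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\qi}{qi}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator*{\winf}{WInf}
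\DeclareMathOperator*{\wsup}{WSup}
\DeclareMathOperator*{\wmax}{WMax}

\begin{document}

\title{Stable Strong Duality for Vector Optimization Problems:\\ Ordering Cones with Empty Interior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinh and Long proved stable strong duality for convex vector problems given by a perturbation mapping, under any one of seven regularity conditions, provided that the ordering cone $K$ has interior points. We extend their theorem to cones that have only quasi-interior points, such as the positive cones of $L^p$ and $\ell^p$. A weakly minimal value may then admit no linear scalarization, and all its multipliers may have infinite rank. We construct the multipliers as operators whose ranges avoid a given convex set. For closed problems in Fr\'echet spaces, with a separability assumption on the perturbations, five of the seven conditions remain sufficient for every such cone. The other two remain sufficient for every such cone in a Hilbert space. For the positive cone of an infinite-dimensional $L^p$ they are sufficient if and only if $p>1$. We also give a necessary and sufficient condition for the stable vector Farkas lemma, and show that the quasi-interior is the largest strict ordering cone for which the duality theorem is true.

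\medskip\noindent
{\bf Keywords}\quad Vector optimization $\cdot$ perturbation mappings $\cdot$ quasi-interior $\cdot$ vector Farkas lemmas $\cdot$ stable strong duality $\cdot$ operator ranges

\noindent
{\bf Mathematics Subject Classification}\quad 49N15 $\cdot$ 90C25 $\cdot$ 90C29 $\cdot$ 90C46 $\cdot$ 90C48
\end{abstract}

\section{Introduction}

The subject of this paper is the family of vector problems
\[
({\rm P}^L)\qquad \winf_{x\in X}\,[\Phi(x,0)-L(x)],\qquad L\in\L(X,Y).
\]
Here $X,Y,Z$ are real locally convex Hausdorff spaces, $Y$ is ordered by a closed convex cone $K\ne Y$, and $\Phi\colon X\times Z\to Y\cup\{+\infty_Y\}$ is a $K$-convex perturbation mapping. Stable strong duality means that, for every $L$, the optimal values of $({\rm P}^L)$ are exactly the attained optimal values of a dual problem whose variable is an operator $T\in\L(Z,Y)$.

Conjugate duality for weak infima was developed by Tanino \cite{T92}; see also \cite{BGW09,DGLL}. Our starting point is the main result of Dinh and Long \cite[Theorems 4.3 and 4.4]{DL}: \emph{if $\inte K\neq\emptyset$, each of seven regularity conditions $(C_1)$--$(C_7)$ implies stable strong duality.} The assumption on $K$ excludes the positive cones of $c_0$, $\ell^p$ and $L^p[0,1]$ for $p<\infty$. The usual substitute for $\inte K$ in these spaces is the quasi-interior $\qi K$, which consists of the strictly positive elements. Weak solutions defined by the quasi-interior or the quasi-relative interior were studied by Zhou and Yang \cite{ZY}, Grad and Pop \cite{GP} (see also \cite{Z15}) and Guti\'errez \cite{G19}. As far as we know, the multiplier and duality theorems in this line of work all pass through a scalarizing functional $\lambda\in K^+\setminus\{0\}$. Other approaches to cones with empty interior treat approximate solutions \cite{DDT}, or use the lattice infimum in place of the weak infimum \cite{GJ}.

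A scalarizing functional need not exist, even in simple problems. Minimize $-x$ over $\{x\in\ell^2_+:\sum_i x_i\le1\}$, with $K=\ell^2_+$. Every strictly positive $\bar x$ with $\sum_i\bar x_i=1$ is a solution, but a weight $\lambda\in\ell^2_+$ for which $\bar x$ is optimal must be constant, hence zero. We show that an operator multiplier exists nevertheless. More precisely, for $Q=\qi K$ we prove that the vector inequality
\begin{equation}\label{alpha}
\Phi(x,0)-L(x)+y\notin-Q,\qquad\forall x\in X,
\end{equation}
holds if and only if there is $T\in\L(Z,Y)$ with
\begin{equation}\label{beta}
\Phi(x,z)-L(x)-T(z)+y\notin-Q,\qquad\forall (x,z)\in X\times Z.
\end{equation}

The paper makes three contributions. Firstly, we remove the assumption $\inte K\ne\emptyset$ from the theorem of Dinh and Long (Theorem \ref{thm:dual}). Let $X,Y$ be Fr\'echet spaces, let $\Phi(\cdot,0)$ have a closed epigraph, and let $Z$ be, for instance, a separable normed space. Then each of $(C_1)$, $(C_2)$, $(C_4)$, $(C_6)$, $(C_7)$ gives stable strong duality for \emph{every} cone with $\qi K\ne\emptyset$. When $\inte K\neq\emptyset$ the additional assumptions are not used, so the theorem contains that of \cite{DL}. Secondly, the continuity condition $(C_3)$ and the core condition $(C_5)$ turn out to depend on the geometry of $Y$. If the effective perturbations span $Z$, they suffice in Hilbert spaces and in $L^p$ for $p>1$, and they do not suffice in $L^1$. Thirdly, we determine the limits of the extension. The cone $\qi K$ cannot be enlarged, closedness cannot be omitted for any cone with empty interior, and the separability assumption cannot be omitted. Positive multipliers, which define the loose dual problem of \cite{DL}, may fail to exist; we obtain weakly positive ones instead.

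The main tool is Theorem \ref{thm:avoid}, which produces an operator whose range meets a given, possibly dense, convex set at most at the origin. It is a counterpart, for convex sets, of results of Drewnowski \cite{Dr} and of Kitson and Timoney \cite{KT} on subspaces that avoid operator ranges. When a scalarizing functional does exist, we use the classical rank-one multiplier, as in \cite{DL}.

Section 2 contains the notation and the avoidance theorem. In Section 3 we represent the epigraph of $\Phi(\cdot,0)^*$ and derive vector Farkas lemmas. The duality theorem is proved in Section 4 and applied to cone-constrained problems in Section 5. Section 6 shows that the results are sharp. Three technical proofs are given in the Appendix.

\section{Preliminaries, Thin Sets, and an Avoidance Theorem}

\subsection{Preliminaries}

We write $\L(X,Y)$ for the space of continuous linear operators, $K^+$ for the positive dual cone, and $Y^\infty:=Y\cup\{+\infty_Y\}$. The relation $u\leqq_K v$ means $v-u\in K$. The linear hull, the convex hull and the intrinsic core are denoted by $\lin$, $\co$ and $\icr$, and $\cone D:=\bigcup_{t\ge0}tD$. A mapping $F\colon X\to Y^\infty$ is \emph{proper} if $\dom F:=F^{-1}(Y)$ is nonempty. It is \emph{$K$-convex} (\emph{$K$-epi closed}) if $\{(x,v):F(x)\leqq_Kv\}$ is convex (closed) in $X\times Y$.

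$\bullet$ \emph{Strict orderings.} A \emph{strict part} of $K$ is a nonempty set $Q\subset K\setminus\{0\}$ such that $Q+K\subset Q$ and $tQ\subset Q$ for all $t>0$. The quasi-interior
\[
\qi K:=\{k\in K:\lambda(k)>0\ \text{for all }\lambda\in K^+\setminus\{0\}\}
\]
is a strict part whenever it is nonempty. In a separable Banach space this happens exactly when $K-K$ is dense.

\emph{Except in Theorem \ref{thm:sharp}(i), $Q$ is a fixed strict part of $K$ with $Q\subset\qi K$.} The main case is $Q=\qi K$. If $\inte K\ne\emptyset$, then necessarily $Q=\qi K=\inte K$. For $M\subset Y$ put
\[
\wmax M:=\{v\in M:(v+Q)\cap M=\emptyset\},\qquad
\winf M:=\{v\in Y\setminus(M+Q):v+Q\subset M+Q\},
\]
and $\wsup M:=-\winf(-M)$. These are the definitions of \cite{DL,T92} with $Q$ in place of $\inte K$, except that we record only finite values. Clearly
\begin{equation}\label{infmax}
\winf M=\winf(M+K)=\wmax\big(Y\setminus(M+Q)\big).
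\end{equation}

$\bullet$ \emph{Conjugate mappings.} For proper $F$ set $F^*(L):=\wsup\{L(x)-F(x):x\in\dom F\}$ and
\[
\epi F^*:=\{(L,y)\in\L(X,Y)\times Y:F(x)-L(x)+y\notin-Q\ \text{for all }x\in X\}.
\]
If $\inte K\ne\emptyset$, this is the set $\{(L,y):y\in F^*(L)+K\}$; see \cite[Section 2.1]{DL}. We also fix a convex cone $S\subset Z$ with $0\in S$. An operator $T\in\L(Z,Y)$ is \emph{positive} if $T(S)\subset K$, and \emph{weakly positive} if $T(S)\cap(-Q)=\emptyset$. Positive operators are weakly positive.

For $B\subset Z\times Y$ we write $B(z):=\{v:(z,v)\in B\}$. The next lemma is standard.

\begin{lemma}\label{lem:scalar}
Let $Z_1$ be a subspace of $Z$, let $B\subset Z_1\times Y$ be convex, and let $\lambda\in Y^*$ and $c\in\RR$ satisfy $\lambda\ge c$ on $B(0)$. If $h(z):=\inf\lambda(B(z))$ is bounded above near $0$ in $Z_1$, then there is $z^*\in Z^*$ with
\[
\lambda(v)\ge z^*(z)+c,\qquad\forall(z,v)\in B.
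\]
If $(-S)\times\{\tilde v\}\subset B$ for some $\tilde v$, then $z^*\in S^+$.
\end{lemma}

\begin{proof}
The function $h$ is convex, finite at $0$ and bounded above near $0$. Hence it is proper and continuous at $0$, and has a subgradient there \cite{Z02}. Extend this subgradient to $Z$. For the last claim, let $t\to\infty$ in $\lambda(\tilde v)\ge c-tz^*(s)$, where $s\in S$.
\end{proof}

\subsection{Thin Sets}

\begin{definition}
A set $D\subset Y$ is \emph{thin} if it is covered by an increasing sequence of closed convex sets with empty interior. It is \emph{flat} if it lies in a closed affine hyperplane.
\end{definition}

\begin{lemma}\label{lem:thin}
Let $(D_n)$ be an increasing sequence of nonempty closed convex subsets of $Y$ with empty interior, and suppose that $D:=\bigcup_nD_n$ is not flat.

{\rm(i)} For all $v_1,\dots,v_k\in Y$, the closed convex sets $D_n+\sum_i[-v_i,v_i]$ have empty interior.

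{\rm(ii)} For every finite-dimensional subspace $E\subset Y$, the set $\cone(D+E)$ is thin.
\end{lemma}

\begin{proof}
(i) By induction it suffices to add one segment $[-v,v]$. Suppose that $D_n+[-v,v]$ has an interior point. As $D$ is convex, $Y_0:=\bigcup_{t>0}t(D-D)$ is a subspace.

If $v\in Y_0$, write $2v=t(a-b)$ with $t>0$, $a,b\in D_m$ and $m\ge n$. Then
\[
D_n+[-v,v]=D_n+t[b,a]-tb-v\subset(1+t)D_m-tb-v,
\]
so $\inte D_m\neq\emptyset$, a contradiction. If $v\notin Y_0$, then $Y=Y_0\oplus\RR v$. The linear functional that vanishes on $Y_0$ and equals $1$ at $v$ is constant on $D$. It is therefore bounded on $D_n+[-v,v]$, hence continuous. So $D$ is flat, again a contradiction.

(ii) Choose $v_1\in D_1$ and vectors $v_2,\dots,v_k$ spanning $E$, and put $\Pi:=\sum_i[-v_i,v_i]$. The closed convex sets $D_n+n\Pi$ contain $0$, and have empty interior by (i). Thus the sets $n(D_n+n\Pi)$ increase, and they cover $\cone(D+E)$.
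\end{proof}

Closedness of the data is used to produce thin sets, through the following lemma.

\begin{lemma}\label{lem:local}
Let $X,Y$ be Fr\'echet spaces and let $F\colon X\to Y^\infty$ be proper, $K$-convex and $K$-epi closed. Suppose that $F(\dom F)+K$ has empty interior. Then there is a continuous seminorm $p$ on $X$ such that
\[
\inte\cl\big(\{F(x):x\in\dom F,\ p(x)\le n\}+K\big)=\emptyset,\qquad\forall n\in\NN .
\]
In particular, $F(\dom F)+K$ is thin.
\end{lemma}

\begin{proof} See Appendix \ref{app:local}. \end{proof}

\subsection{An Avoidance Theorem}

\begin{theorem}[Operators avoiding a thin set]\label{thm:avoid}
Let $Y$ be a Fr\'echet space, let $D\subset Y$ be thin and not flat, and let $(w_j^*)$ be an equicontinuous sequence in $Z^*$. Then there is $R\in\L(Z,Y)$ that vanishes on $\bigcap_j\ker w_j^*$ and satisfies
\[
R(z)\notin D\qquad\text{for all } z\notin\textstyle\bigcap_j\ker w_j^* .
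\]
\end{theorem}

\begin{proof}
Cover $D$ by sets $D_n$ as in Lemma \ref{lem:thin}, fix $d\in D_1$, and let $p_1\le p_2\le\cdots$ be seminorms defining the topology of $Y$.

\emph{Step 1.} We construct $y_n\in Y$ and $\lambda_n\in Y^*$ such that
\begin{gather}
p_n(y_n)\le2^{-n},\qquad\lambda_n(y_n)<-n,\qquad\lambda_n\ge-1\ \text{on }D_n,\label{ind1}\\
\lambda_i(y_n)=0\quad\text{and}\quad|\lambda_n(y_i)|\le2^{-i}\qquad\text{for }i<n.\label{ind2}
\end{gather}
Suppose that this has been done for all indices below $n$. Put
\[
Y_n:=\bigcap_{i<n}\ker\lambda_i\quad(Y_1:=Y),\qquad G:=D_n+[-d,d]+\sum_{i<n}2^i[-y_i,y_i].
\]
The set $G$ is closed and convex, and it contains $0$, $D_n$ and the points $\pm2^iy_i$. The matrix $(\lambda_i(y_j))_{i,j<n}$ is triangular with nonzero diagonal, so $Y$ is the topological direct sum of $Y_n$ and $\lin\{y_i:i<n\}$. If $G\cap Y_n$ were a neighborhood of $0$ in $Y_n$, then $G+\sum_{i<n}[-y_i,y_i]$ would be a neighborhood of $0$ in $Y$, contrary to Lemma \ref{lem:thin}(i).

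Hence there is $u\in Y_n\setminus G$ with $p_n(u)\le2^{-n}/n$. By separation there is $\lambda_n\in Y^*$ with $\lambda_n\ge-1$ on $G$ and $\lambda_n(u)<-1$. With $y_n:=nu$, both \eqref{ind1} and \eqref{ind2} hold.

\emph{Step 2.} Let $(u_n^*)$ list the functionals $\pm w_j^*$, each infinitely often. The seminorm $\rho(z):=\sup_j|w_j^*(z)|$ is continuous, and $\sum_np_k(y_n)<\infty$ for every $k$. Therefore
\[
R(z):=\sum_{n=1}^\infty u_n^*(z)\,y_n
\]
defines an operator in $\L(Z,Y)$ that vanishes on $\bigcap_j\ker w_j^*$. Suppose that $c:=|w_j^*(z)|>0$ for some $j$. There are infinitely many $n$ with $u_n^*(z)=c$, and for these \eqref{ind1} and \eqref{ind2} give
\[
\lambda_n(R(z))\le\rho(z)-nc .
\]
So $R(z)\notin D_n$ for arbitrarily large $n$. Since the sets $D_n$ increase, $R(z)\notin D$.
\end{proof}

\section{Conjugates of Perturbation Mappings and Vector Inequalities}

From now on $\Phi\colon X\times Z\to Y^\infty$ is $K$-convex and $0\in\pi(\dom\Phi)$, where $\pi(x,z):=z$. We put $Z_0:=\lin\pi(\dom\Phi)$.

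\subsection{Representations of the Epigraph}

Define
\[
\M:=\bigcup_{T\in\L(Z,Y)}\epi\Phi^*(\cdot,T),
\]
where $\epi\Phi^*(\cdot,T)$ is the set of pairs $(L,y)$ satisfying \eqref{beta}. In that case we call $T$ a \emph{multiplier} for $(L,y)$. Let $\M_+$ and $\M_w$ be the corresponding unions over the positive and the weakly positive operators. Taking $z=0$ shows that
\[
\M_+\subset\M_w\subset\M\subset\epi\Phi(\cdot,0)^* .
\]
The regularity conditions of \cite{DL} are the following.
\begin{itemize}
\item[$(C_0)$] For some $(\tilde x,0)\in\dom\Phi$, one has $\Phi(\tilde x,z)\leqq_K\Phi(\tilde x,0)$ for all $z\in-S$.
\item[$(C_1)$] For each $L$ there is $y_L\in Y$ such that, for every $z$ near $0$ in $Z_0$, some $x$ satisfies $\Phi(x,z)-L(x)\leqq_Ky_L$.
\item[$(C_2)$] For some $(\hat x,\hat y)\in X\times Y$, one has $\Phi(\hat x,z)\leqq_K\hat y$ for all $z$ near $0$ in $Z_0$.
\item[$(C_3)$] For some $\hat x$, the restriction of $\Phi(\hat x,\cdot)$ to $Z_0$ is finite near $0$ and continuous at $0$.
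\item[$(C_4)$] $\dim Z_0<\infty$ and $0\in\ri\pi(\dom\Phi)$.
\item[$(C_5)$] $X,Y$ are Fr\'echet spaces, $Z_0$ is barreled, $\Phi$ is $K$-epi closed, and $0\in\icr\pi(\dom\Phi)$.
\item[$(C_6)$] $\Phi(x,0)\leqq_K\Phi(x,z)$ on $\dom\Phi$, and $\inte\pi(\dom\Phi)\ne\emptyset$.
\item[$(C_7)$] $\pi(\dom\Phi)\cap\inte S\ne\emptyset$, and $\Phi(x,0)\leqq_K\Phi(x,z)$ for all $(x,z)\in\dom\Phi$ with $z\in S$.
\end{itemize}
We say that $Z_0$ is \emph{countably separated} if some equicontinuous sequence in $Z^*$ separates its points. This holds if $\dim Z_0<\infty$, if $Z$ is normed and $Z_0$ is separable, or if $Z$ is the dual of a separable normed space. In place of $\inte K\ne\emptyset$ we use the following assumption.
\begin{itemize}
\item[$(H)$] $X,Y$ are Fr\'echet spaces, $\Phi(\cdot,0)$ is $K$-epi closed, and $Z_0$ is countably separated.
\end{itemize}

We shall work with the convex sets
\begin{align*}
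N(L)&:=\{\Phi(x,0)-L(x):(x,0)\in\dom\Phi\}+K,\\
N(L,T)&:=\{\Phi(x,z)-L(x)-T(z):(x,z)\in\dom\Phi\}+K,
\end{align*}
and, for a given pair $(L,y)\in\epi\Phi(\cdot,0)^*$,
\[
A:=\{(z,v)\in Z_0\times Y:\Phi(x,z)-L(x)+y\leqq_Kv\ \text{for some }x\in X\}.
\]
The section $A(0)=N(L)+y$ is nonempty and does not meet $-Q$. An operator $T$ is a multiplier exactly when $v-T(z)\notin-Q$ for all $(z,v)\in A$. We say that $(L,y)$ is \emph{supported} by $\lambda\in Y^*\setminus\{0\}$ if $\lambda\ge0$ on $A(0)$.

\begin{proposition}\label{prop:dich}
Let $(L,y)\in\epi\Phi(\cdot,0)^*$.

{\rm(i)} Suppose that $(L,y)$ is supported by $\lambda$, and that $z^*\in Z^*$ satisfies $\lambda(v)\ge z^*(z)$ on $A$. Then there is a multiplier of rank at most one, which is positive if $z^*\in S^+$.

{\rm(ii)} If $(L,y)$ is not supported, then $A(0)$ is not flat and has empty interior. In particular, this case does not occur when $\inte K\ne\emptyset$.
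\end{proposition}

\begin{proof}
(i) Since $A(0)+K=A(0)$, we have $\lambda\in K^+$, so $\lambda>0$ on $Q$. Choose $e\in Q$ with $\lambda(e)=1$ and let $T(z):=z^*(z)e$. Then $\lambda(v-T(z))\ge0$ on $A$, so $T$ is a multiplier.

(ii) If some $\lambda\ne0$ were constant on $A(0)$, then $\lambda$ or $-\lambda$ would support $(L,y)$. Next, $0\notin\inte A(0)$ because $0\in\cl(-Q)$. If $\inte A(0)$ were nonempty, separating it from $0$ would give a supporting functional.
\end{proof}

The next proposition takes the place of separation for pairs that are not supported.

\begin{proposition}\label{prop:corr}
Let $Y$ be a Fr\'echet space, let $Z_0$ be countably separated, and let $(L,y)\in\epi\Phi(\cdot,0)^*$. If $N(L,T_0)$ is thin and not flat for some $T_0\in\L(Z,Y)$, then $(L,y)\in\M$. If moreover $T_0=0$ or $(C_0)$ holds, then $(L,y)\in\M_w$.
\end{proposition}

\begin{proof}
Put $D:=N(L,T_0)+y=\{v-T_0(z):(z,v)\in A\}$. Fix $\tilde v\in A(0)$; under $(C_0)$ choose it so that $(-S)\times\{\tilde v\}\subset A$. By Lemma \ref{lem:thin}(ii), the set $D':=D+\RR\tilde v$ is thin, and it is not flat. Apply Theorem \ref{thm:avoid} to $D'$ and to an equicontinuous sequence that separates the points of $Z_0$. We obtain $R\in\L(Z,Y)$ such that
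\begin{equation}\label{R}
R(z)\in D'\quad\Longrightarrow\quad R(z)=0,\ \text{and also } z=0\text{ if }z\in Z_0 .
\end{equation}
Let $T:=T_0+R$. Suppose that $v-T(z)=-q$ with $(z,v)\in A$ and $q\in Q$. Then $R(z)=v+q-T_0(z)\in D$, so $z=0$ by \eqref{R}. Hence $-q=v\in A(0)$, which is impossible. Thus $T$ is a multiplier.

Now assume that $T_0=0$ or that $(C_0)$ holds. In both cases $\tilde v+T_0(S)+K\subset D$. Suppose that $T(s)=-q$ with $s\in S$ and $q\in Q$. Then $R(-s)=T_0(s)+q\in D'$. If $T_0=0$, \eqref{R} gives $q=0$. Under $(C_0)$ we have $s\in Z_0$, so \eqref{R} gives $s=0$, and again $q=0$. As $0\notin Q$, the operator $T$ is weakly positive.
\end{proof}

For closed mappings this gives an exact description of $\M$ without any regularity condition. Apart from the primal inequality, it involves only topological interiors and does not refer to $Q$.

\begin{theorem}[Existence of multipliers]\label{thm:exact}
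Let $X,Y,Z$ be Fr\'echet spaces, let $\Phi$ be $K$-epi closed, and let $Z_0$ be countably separated. Then
\[
\M=\big\{(L,y)\in\epi\Phi(\cdot,0)^*:-y\notin\inte N(L,T_0)\ \text{for some }T_0\in\L(Z,Y)\big\}.
\]
\end{theorem}

\begin{proof}
If $T$ is a multiplier, then $N(L,T)+y$ misses $-Q$, so it is not a neighborhood of $0$. Conversely, let $(L,y)$ and $T_0$ be as on the right-hand side, and put $D:=N(L,T_0)+y$. If some $\lambda\ne0$ is nonnegative on $D$, then $\lambda\in K^+$, so $D\cap(-Q)=\emptyset$ and $T_0$ is a multiplier. Otherwise $D$ is not flat and, since $0\notin\inte D$, it has empty interior. Lemma \ref{lem:local}, applied on $X\times Z$, shows that $D$ is thin. Now use Proposition \ref{prop:corr}.
\end{proof}

\begin{theorem}[First representation of $\epi\Phi(\cdot,0)^*$]\label{thm:rep1}
Assume that $\inte K\ne\emptyset$ or that $(H)$ holds. If one of $(C_1)$, $(C_2)$, $(C_4)$, $(C_6)$, $(C_7)$ is satisfied, then
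\begin{equation}\label{rep}
\epi\Phi(\cdot,0)^*=\M .
\end{equation}
If the condition satisfied is $(C_6)$ or $(C_7)$, or if $(C_0)$ holds as well, then
\begin{equation}\label{repw}
\epi\Phi(\cdot,0)^*=\M_w,\quad\text{and every supported pair belongs to }\M_+ .
\end{equation}
\end{theorem}

\begin{proof}
Let $(L,y)\in\epi\Phi(\cdot,0)^*$. Under $(C_6)$ the operator $T=0$ is a multiplier, so we consider the other conditions.

\emph{Step 1.} There are a subspace $Z_1\subset Z$, a convex set $B$ and a polytope $\Pi\subset Y$ such that
\begin{equation}\label{poly}
A\subset B\subset Z_1\times Y,\qquad B(0)=A(0),\qquad B(z)\cap\Pi\ne\emptyset\ \text{ for all $z$ near $0$ in }Z_1 .
\end{equation}
Under $(C_1)$ or $(C_2)$, take $Z_1=Z_0$ and $B=A$, and let $\Pi$ be $\{y_L+y\}$ or $\{\hat y-L(\hat x)+y\}$, respectively. Under $(C_4)$, take the same $Z_1$ and $B$, choose finitely many $(z_i,v_i)\in A$ such that $\co\{z_i\}$ is a neighborhood of $0$ in $Z_0$, and let $\Pi:=\co\{v_i\}$.

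Under $(C_7)$, take $Z_1=Z$ and $B:=A-(S\times\{0\})$. Then $B(0)=\bigcup_{s\in S}A(s)=A(0)$. Choose $(\hat z,\hat v)\in A$ with $\hat z\in\inte S$. We have $\hat v\in B(z)$ for all $z$ in the neighborhood $\hat z-S$ of $0$, so $\Pi:=\{\hat v\}$ works.

Under $(C_0)$ or $(C_7)$, the set $B$ also contains $(-S)\times\{\tilde v\}$ for some $\tilde v$.

\emph{Step 2.} Suppose that $(L,y)$ is supported by $\lambda$. By \eqref{poly}, Lemma \ref{lem:scalar} applies with $c=0$. Proposition \ref{prop:dich}(i) then gives a multiplier, which is positive under $(C_0)$ or $(C_7)$.

\emph{Step 3.} Suppose that $(L,y)$ is not supported. Then $\inte K=\emptyset$, so $(H)$ holds. By Proposition \ref{prop:dich}(ii) and Lemma \ref{lem:local}, the set $A(0)$ is thin and not flat. Let $(z,v)\in A$. For large $t>0$ there is $v'\in\Pi\cap B(-z/t)$, and convexity gives $(v+tv')/(1+t)\in B(0)=A(0)$. Hence
\[
A(0)\subset N(L,0)+y\subset\cone\big(A(0)+\lin\Pi\big).
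\]
By Lemma \ref{lem:thin}(ii), $N(L,0)$ is thin and not flat. Proposition \ref{prop:corr} with $T_0=0$ gives $(L,y)\in\M_w$.
\end{proof}

Under $(C_3)$ or $(C_5)$ the set $N(L,0)$ may be the whole of $Y$, and a nonzero $T_0$ has to be constructed.

\begin{definition}
Let $Y$ be a Banach space. The pair $(Y,K)$ has the \emph{lifting property} if every weak$^*$ null sequence of unit vectors in $K^+$ has a subsequence $(\lambda_n)$ such that, for some $r\in[1,\infty)$, the formula $\Lambda(v):=(\lambda_n(v))_n$ defines a bounded operator $\Lambda\colon Y\to\ell^r$ with a bounded linear right inverse.
\end{definition}

\begin{lemma}\label{lem:lift}
The pair $(Y,K)$ has the lifting property if $Y$ is a Hilbert space and $K$ is arbitrary, or if $Y=L^p(\mu)$ and $K=L^p_+(\mu)$, where $\mu$ is $\sigma$-finite and $1<p<\infty$.
\end{lemma}

\begin{proof} See Appendix \ref{app:lift}. \end{proof}

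\begin{theorem}[Second representation of $\epi\Phi(\cdot,0)^*$]\label{thm:rep2}
Assume one of the following:

{\rm(a)} $\inte K\ne\emptyset$;

{\rm(b)} $(H)$ holds, $(Y,K)$ has the lifting property, and $\cl Z_0$ is the range of a continuous linear projection of $Z$ (for instance, $Z_0=Z$ or $Z$ is a Hilbert space).

\noindent If $(C_3)$ or $(C_5)$ is satisfied, then \eqref{rep} holds. If $(C_0)$ is satisfied as well, then \eqref{repw} holds.
\end{theorem}

\begin{proof}
Let $(L,y)\in\epi\Phi(\cdot,0)^*$. There is $x_0$ with $v_0:=\Phi(x_0,0)-L(x_0)+y\in Y$ such that, for all neighborhoods $U$ of $x_0$ and $W$ of $v_0$, the set
\begin{equation}\label{open}
\{z:\Phi(x,z)-L(x)+y\leqq_Kv\ \text{for some }x\in U,\ v\in W\}
\end{equation}
is a neighborhood of $0$ in $Z_0$. Under $(C_3)$ take $x_0=\hat x$. Under $(C_5)$ this is the statement of the Robinson--Ursescu type theorem \cite[Theorem 2.1]{DL} for the mapping $\Phi-L+y$, at any $x_0$ with $(x_0,0)\in\dom\Phi$.

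If $(L,y)$ is supported by $\lambda$, take $U=X$ and $W=\{v:\lambda(v)<\lambda(v_0)+1\}$. Then Lemma \ref{lem:scalar} applies to $A$ with $c=0$, and Proposition \ref{prop:dich}(i) gives a multiplier, which is positive under $(C_0)$. So assume that $(L,y)$ is not supported. We are then in case (b).

\emph{Step 1: approximate supporting functionals.} Let $p$ be the seminorm that Lemma \ref{lem:local} provides for $\Phi(\cdot,0)-L+y$, and put
\[
A_n:=\{(z,v):\Phi(x,z)-L(x)+y\leqq_Kv\ \text{for some $x$ with }p(x-x_0)\le n\}.
\]
These convex sets increase to $A$, and each $\cl A_n(0)$ is nonempty with empty interior. Separate $\cl A_n(0)$ from a point outside it of norm at most $2^{-n}$. This gives $\lambda_n\in Y^*$ with
\begin{equation}\label{approx}
\|\lambda_n\|=1,\qquad\lambda_n\ge-2^{-n}\ \text{on }A_n(0).
\end{equation}
Since $A_n(0)+K=A_n(0)$, we have $\lambda_n\in K^+$. Every weak$^*$ cluster point of $(\lambda_n)$ is nonnegative on $A(0)$, and is therefore zero. By weak$^*$ compactness of the dual ball, $(\lambda_n)$ is weak$^*$ null.

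Pass to the subsequence given by the lifting property and relabel both $\lambda_n$ and $A_n$; \eqref{approx} remains valid. Let $\Theta\colon\ell^r\to Y$ be a bounded linear right inverse of $\Lambda$.

\emph{Step 2: scalar multipliers.} By \eqref{open}, there is a symmetric neighborhood $V$ of $0$ in $Z_0$ such that each $A_1(z)$, $z\in V$, contains a point $v(z)$ with $\|v(z)\|\le\|v_0\|+1$. Lemma \ref{lem:scalar} gives $z_n^*\in Z^*$ with
\begin{equation}\label{mult}
\lambda_n(v)\ge z_n^*(z)-2^{-n},\qquad\forall(z,v)\in A_n .
\end{equation}
Applying this to $z$ and $-z$, we get
\[
|z_n^*(z)|\le|\lambda_n(v(z))|+|\lambda_n(v(-z))|+2^{-n},\qquad\forall z\in V .
\]
Thus $J(z):=(z_n^*(z))_n$ lies in $\ell^r$ and has norm at most $2\|\Lambda\|(\|v_0\|+1)+1$ on $V$. So $J\in\L(Z_0,\ell^r)$. Extend $J$ to $\cl Z_0$ by continuity, and then to $Z$ by means of the projection.

\emph{Step 3: the operator $T_0$.} Put $T_0:=\Theta\circ J$. Then $\lambda_n\circ T_0=z_n^*$ on $Z_0$. By \eqref{mult}, the set $N(L,T_0)+y$ is covered by the increasing closed convex sets
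\[
D_m:=\{u\in Y:\lambda_n(u)\ge-2^{-n}\ \text{for all }n\ge m\}.
\]
If $D_m$ contained a ball with center $u$ and radius $\delta>0$, then $\lambda_n(u)\ge\delta-2^{-n}$ for all $n\ge m$, whereas $\lambda_n(u)\to0$. Hence $N(L,T_0)+y$ is thin. It contains $A(0)$, so it is not flat. Proposition \ref{prop:corr} completes the proof.
\end{proof}

\subsection{Vector Farkas Lemmas}

We say that the \emph{stable Farkas lemma} holds if, for all $(L,y)\in\L(X,Y)\times Y$, inequality \eqref{alpha} is equivalent to the existence of $T\in\L(Z,Y)$ satisfying \eqref{beta}.

\begin{theorem}[Stable vector Farkas lemma]\label{thm:farkas}
{\rm(i)} Under the assumptions of Theorem \ref{thm:rep1} or Theorem \ref{thm:rep2}, the stable Farkas lemma holds. If $(C_0)$ also holds, $T$ can be chosen weakly positive.

{\rm(ii)} Under the assumptions of Theorem \ref{thm:exact}, the stable Farkas lemma holds if and only if
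\[
\bigcap_{T\in\L(Z,Y)}\inte N(L,T)\subset N(L)+Q,\qquad\forall L\in\L(X,Y).
\]
\end{theorem}

\begin{proof}
The stable Farkas lemma is a restatement of \eqref{rep}, so (i) follows from \eqref{rep} and \eqref{repw}. Since \eqref{alpha} means $-y\notin N(L)+Q$, part (ii) follows from Theorem \ref{thm:exact}.
\end{proof}

\section{Duality for Vector Problems with Non-Solid Ordering Cones}

By \eqref{infmax}, the optimal value of $({\rm P}^L)$ is the set $\winf({\rm P}^L)=\winf N(L)$. We define the \emph{dual problem} by
\[
({\rm D}^L)\qquad\wmax\big\{v\in Y:\ \exists\,T\in\L(Z,Y),\ \ \Phi(x,z)-L(x)-T(z)-v\notin-Q\ \ \forall(x,z)\big\},
\]
and denote the set in braces by $\Delta(L)$. Dual problems with a non-domination constraint of this kind are classical; see \cite{BGW09}. The dual problem of \cite{DL} maximizes over the subset
\[
\Delta_0(L):=\bigcup_{T\in\L(Z,Y)}\big(-\Phi^*(L,T)\big)=\bigcup_{T\in\L(Z,Y)}\winf N(L,T)\subset\Delta(L).
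\]
If $\inte K\ne\emptyset$, then $\Delta(L)=\Delta_0(L)\cup(\Delta_0(L)-\inte K)$ by \cite[Proposition 2.1]{DL}. In that case $\wmax\Delta(L)=\wmax\Delta_0(L)$, so the two dual problems have the same optimal values. We now state the main result.

\begin{theorem}[Stable strong duality]\label{thm:dual}
Let $\Phi$ be $K$-convex with $0\in\pi(\dom\Phi)$, and let $Q\subset\qi K$ be a strict part of $K$. Assume one of the following:

{\rm(a)} $(H)$ and one of $(C_1)$, $(C_2)$, $(C_4)$, $(C_6)$, $(C_7)$ hold;

{\rm(b)} $(H)$ and one of $(C_3)$, $(C_5)$ hold, $(Y,K)$ has the lifting property, and $\cl Z_0$ is the range of a continuous linear projection of $Z$;

{\rm(c)} $\inte K\ne\emptyset$ and one of $(C_1)$--$(C_7)$ holds.

\noindent Then, for every $L\in\L(X,Y)$,
\begin{equation}\label{ssd}
\winf({\rm P}^L)=\wmax({\rm D}^L).
\end{equation}
Every $v$ in this set belongs to $-\Phi^*(L,T)$ for some $T\in\L(Z,Y)$, and $v\in\wmax\Delta_0(L)$.

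If $(C_0)$, $(C_6)$ or $(C_7)$ holds, these conclusions remain true when $T$ is restricted to weakly positive operators. In case {\rm(c)}, $T$ may then be restricted to positive operators.
\end{theorem}

\begin{proof}
We have $v\in\Delta(L)$ if and only if $(L,-v)\in\M$. Likewise, $v\notin N(L)+Q$ if and only if $(L,-v)\in\epi\Phi(\cdot,0)^*$. Theorems \ref{thm:rep1} and \ref{thm:rep2} therefore give
\[
\Delta(L)=Y\setminus(N(L)+Q),
\]
and \eqref{ssd} follows from \eqref{infmax}.

Let $v\in\winf N(L)$ and choose $T$ with $v\notin N(L,T)+Q$. Since $v+Q\subset N(L)+Q\subset N(L,T)+Q$, we get $v\in\winf N(L,T)=-\Phi^*(L,T)$. Thus $v\in\Delta_0(L)$, and $v$ is weakly maximal there because $\Delta_0(L)\subset\Delta(L)$.

The last assertions follow in the same way from \eqref{repw}. In case (c) every pair in $\epi\Phi(\cdot,0)^*$ is supported, by Proposition \ref{prop:dich}(ii).
\end{proof}

\begin{remark}
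Case (c) is the theorem of Dinh and Long; cases (a) and (b) are the extension. The proof of \eqref{ssd} uses only \eqref{rep}, so \eqref{ssd} also holds under the criterion in Theorem \ref{thm:farkas}(ii).
\end{remark}

\section{Cone-Constrained Vector Problems: Lagrange Duality}

Consider the problem
\[
({\rm VP})\qquad\winf\{F(x):x\in C,\ G(x)\in-S\}.
\]
Let $X,Y$ be Fr\'echet spaces and let $Z$ be a separable Banach space. Let $C\subset X$ be closed and convex, let $F\colon X\to Y^\infty$ be $K$-convex and $K$-epi closed, and let $G\colon X\to Z^\infty$ be $S$-convex and $S$-epi closed. Put $C':=C\cap\dom F\cap\dom G$, and assume that $C'$ contains a feasible point.

\begin{corollary}[Stable Lagrange multiplier rule]\label{cor:lag}
Assume one of the following:

{\rm(a)} $G(\hat x)\in-\inte S$ for some $\hat x\in C'$;

{\rm(b)} $0\in\core(G(C')+S)$, and $(Y,K)$ is one of the pairs in Lemma \ref{lem:lift}.

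\noindent Then, for every $(L,y)\in\L(X,Y)\times Y$, the following are equivalent:

$(\alpha)$ $F(x)-L(x)+y\notin-Q$ for all $x\in C'$ with $G(x)\in-S$;

$(\beta)$ there is a weakly positive $T\in\L(Z,Y)$ such that
\[
F(x)+T(G(x)+s)-L(x)+y\notin-Q,\qquad\forall x\in C',\ s\in S .
\]
Moreover, \eqref{ssd} holds for the corresponding Lagrange dual problems.
\end{corollary}

\begin{proof}
Let $\Phi(x,z):=F(x)$ if $x\in C$ and $G(x)+z\in-S$, and $\Phi(x,z):=+\infty_Y$ otherwise. This mapping is $K$-convex and $K$-epi closed, and it satisfies $(H)$ and $(C_0)$. Assumption (a) gives $(C_2)$. As $\pi(\dom\Phi)=-(G(C')+S)$, assumption (b) gives $(C_5)$ with $Z_0=Z$. Apply Theorems \ref{thm:farkas}(i) and \ref{thm:dual}, and write $z=-G(x)-s$.
\end{proof}

Taking $L=0$ and $y=-F(\bar x)$, we see that Slater's condition yields a Lagrange multiplier at every weak solution $\bar x$ of (VP), whether or not $\bar x$ solves a weighted scalar problem.

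\section{Sharpness of the Results}

\subsection{The Ordering, Closedness, and the Space $Y$}

Below, ``duality holds'' means that \eqref{ssd} holds for all $L$. In each counterexample of this subsection, $0$ is a value of $\Phi(\cdot,0)$ and belongs to $\winf({\rm P}^0)$, but the pair $(L,y)=(0,0)$ has no multiplier. So the failure does not depend on whether $\Delta$ or $\Delta_0$ is used.

\begin{theorem}[Range of validity]\label{thm:sharp}
{\rm(i)} Let $Y$ be a Banach space and let $Q$ be an arbitrary strict part of $K$. Duality holds for all $K$-convex, $K$-epi closed mappings $\Phi\colon Y\times\RR\to Y^\infty$ satisfying $(C_2)$ if and only if $Q\subset\qi K$.

{\rm(ii)} Let $Y$ be a Fr\'echet space, $X=Y\times\RR$ and $Z=\RR$. Duality holds for all $K$-convex mappings $\Phi$ satisfying $(C_2)$, closed or not, if and only if $\inte K\ne\emptyset$.

{\rm(iii)} Let $Y=L^p(\mu)$ be infinite-dimensional, with $\mu$ $\sigma$-finite and $1\le p\le\infty$, and let $K=L^p_+(\mu)$ and $Q=\qi K$. Consider all $K$-convex, $K$-epi closed mappings $\Phi$ for which $X$ is a Banach space and $Z=Z_0$ is a separable Banach space. In this class $(C_3)$ implies duality if and only if $p>1$. The same is true of $(C_5)$.
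\end{theorem}

\begin{proof}
The three ``if'' parts follow from Theorem \ref{thm:dual} and Lemma \ref{lem:lift}. We prove the converses. In (i) and (ii), every operator has the form $T(z)=zt$ with $t\in Y$.

(i) Suppose that $\lambda(k)=0$ for some $k\in Q$ and $\lambda\in K^+\setminus\{0\}$. Define
\[
\Phi(x,z):=x\quad\text{if }\lambda(x)\ge0\text{ and }\|x\|^2\le z+\sqrt{\lambda(x)},
\]
and $\Phi:=+\infty_Y$ elsewhere. The domain is closed and convex. Condition $(C_2)$ holds with $\hat x=\varepsilon e$, where $\lambda(e)=1$ and $\varepsilon>0$ is small. If $\Phi(x,0)\in-K$, then $\lambda(x)=0$ and so $x=0$. Hence $0\in\winf({\rm P}^0)$.

Given $t$, take $z\neq0$ with the sign of $\lambda(t)$, and take $z>0$ if $\lambda(t)=0$. Put $x:=zt-|z|k$. Then $\lambda(x)=|z\lambda(t)|$ and $\|x\|^2=O(z^2)$, so $(x,z)\in\dom\Phi$ when $|z|$ is small. But $\Phi(x,z)-zt=-|z|k\in-Q$.

(ii) Let $\inte K=\emptyset$ and $k\in Q$. There is $v\notin K+\RR k$, for otherwise $(K-k)\cap(k-K)$ would be a barrel and $k$ would lie in $\inte K$. By Zorn's lemma there is a maximal convex cone $\Gamma\supset K+\RR k$ with $v\notin\Gamma$. By maximality, each $t\notin\Gamma$ has the form $sv-h$ with $s>0$ and $h\in\Gamma$. Define $\Phi((h,s),z):=h-sv$ on the convex set
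\[
\{h\in\Gamma,\ s>0\}\ \cup\ \{h\in\Gamma,\ s=0,\ z>0\}\ \cup\ \{((0,0),0)\},
\]
and $\Phi:=+\infty_Y$ elsewhere. Condition $(C_2)$ holds with $\hat x=(0,1)$. For $s>0$, the relation $h-sv\in-K$ would give $v\in\Gamma$. Hence $0\in\winf({\rm P}^0)$.

If $t\in\Gamma$, then $\Phi((t-k,0),1)-t=-k$. If $t=sv-h\notin\Gamma$, then $\Phi((h-k,s),-1)+t=-k$. So there is no multiplier.

(iii) Appendix \ref{app:L1} gives, for $p=1$, a counterexample that is finite and continuous everywhere.
\end{proof}

\subsection{The Form of the Multipliers and of the Dual Problem}

In the following examples $Y=\ell^2$, $K=\ell^2_+$ and $Q=\qi K$. We put $e:=(2^{-i})_i$ and $q:=(4^{-i})_i$. Note that $se+rq\notin-K$ whenever $s>0$ and $r\in\RR$.

\begin{example}[Infinite rank and countable separation are needed]
Let $I$ be an infinite set, $X=\ell^1(I)$, $Z=\ell^2(I)$ and $\sigma(x):=\sum_ix_i$. The mapping
\[
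\Phi(x,z):=\|z-x\|_2\,e-\sigma(x)\,q
\]
is continuous and $K$-convex, it satisfies $(C_2)$ with $\hat x=0$, and $0\in\winf({\rm P}^0)$. Let $T$ be a multiplier for $(0,0)$. Taking $z=x$, we see that $\sigma$ vanishes on $\ell^1(I)\cap\ker T$. Since $\sigma$ is not continuous for the $\ell^2$ norm, $T$ has infinite rank.

For countable $I$, such a multiplier exists by Theorem \ref{thm:rep1}. For uncountable $I$ there is none. Indeed, each coordinate of $T$ is represented by a countably supported element of $\ell^2(I)$, so $T$ vanishes at some unit coordinate vector.
\end{example}

\begin{example}[Positive multipliers may not exist]
Let $I:=\{u\in K\setminus\ell^1:\|u\|_2\le1\}$, $X=\ell^1(I)\times\ell^1$, $Z=\RR$ and $S=\RR_+$. Consider (VP) with $C=\{(a,w):a\ge0\}$ and
\[
F(a,w):=\sum_{u\in I}a_uu-w,\qquad G(a,w):=\|w\|_1^2-\sum_{u\in I}a_u .
\]
The assumptions of Corollary \ref{cor:lag}(a) hold. The only feasible point with $a=0$ is the origin. If $a\ge0$ and $a\ne0$, then $\sum_ua_uu$ is nonnegative and not summable, so $F(a,w)\notin-K$. Thus the origin is a weak solution.

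A positive operator has the form $T(z)=zt$ with $t\in K$. If $t\in\ell^1$, take $a=0$ and $w=\varepsilon(t+q)$. Then
\[
F(a,w)+G(a,w)\,t=-\varepsilon q-\varepsilon\big(1-\varepsilon\|t+q\|_1^2\big)t .
\]
If $t\notin\ell^1$, choose $c\in(0,1/2]$ with $ct\in I$, let $a$ be the unit coordinate vector at $ct$, and take $w=\varepsilon q$. Then
\[
F(a,w)+G(a,w)\,t=-\varepsilon q-\big(1-c-\varepsilon^2\|q\|_1^2\big)t .
\]
Both vectors lie in $-Q$ for small $\varepsilon>0$. So strong duality for the loose dual problem of \cite{DL} does not extend to $K=\ell^2_+$.
\end{example}

\begin{example}[The set $\wmax\Delta_0(L)$ may be larger than $\winf({\rm P}^L)$]
Let $X=\RR^3$ and $Z=\RR$. Define $\Phi((s,r,\tau),z):=se+rq$ on the closed convex set
\[
\{s\ge0,\ \tau>0,\ r^2\le s\tau,\ z+\sqrt s\ge1/\tau\},
\]
and $\Phi:=+\infty_Y$ elsewhere. Then $(H)$ holds, and $(C_2)$ holds with $\hat x=(4,0,1)$. The set $N(0)=(0,\infty)e+\RR q+K$ is invariant under translation by $\pm q$, so $\winf({\rm P}^0)=\emptyset$. On the other hand, $N(0,0)=N(0)\cup K$, so $0\in\winf N(0,0)\subset\Delta_0(0)$.

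A triple $(s,r,z)$ is admissible for some $\tau$ exactly when $z+\sqrt s>0$ and either $s>0$ or $s=r=0$. This property is preserved by halving, so $\frac12N(0,T)\subset N(0,T)$ for every $T$. If $v\in Q\cap\winf N(0,T)$, then $2v\in N(0,T)+Q$, and hence $v\in N(0,T)+Q$, a contradiction. Therefore $0\in\wmax\Delta_0(0)$. This is why the equality \eqref{ssd} is stated for $\Delta(L)$, and only an inclusion is stated for $\Delta_0(L)$.
\end{example}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

Let $\mathcal G(x):=F(x)+K$ for $x\in\dom F$, and $\mathcal G(x):=\emptyset$ otherwise. This multifunction has a closed convex graph and $X$ is a Fr\'echet space. By \cite[Lemma 1.3.1]{Z02}, for every $\bar x\in X$,
\begin{equation}\label{urs}
\bigcap_U\inte\cl\mathcal G(U)\subset\bigcap_U\inte\mathcal G(U),
\end{equation}
where $U$ runs over the neighborhoods of $\bar x$. Suppose that the lemma fails. Then for each continuous seminorm $p$ there is $n$ with $\inte\cl\mathcal G(\{p\le n\})\ne\emptyset$.

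$(\alpha)$ \emph{If $U\subset X$ and $W\subset Y$ are open and $W\cap\mathcal G(U)\ne\emptyset$, then $W\cap\inte\cl\mathcal G(U)\ne\emptyset$.} Take $x_1\in U$ and $y_1\in W\cap\mathcal G(x_1)$. Choose $p$ with $x_1+\{p\le1\}\subset U$, and then choose $n$ and $a\in\inte\cl\mathcal G(\{p\le n\})$. For small $t>0$, convexity gives
\[
(1-t)y_1+t\,\mathcal G(\{p\le n\})\subset\mathcal G(U).
\]
So $(1-t)y_1+ta\in W\cap\inte\cl\mathcal G(U)$ for small $t>0$.

$(\beta)$ Fix complete metrics on $X$ and $Y$, and start with $U_0=X$ and $W_0=Y$. Suppose that $U_k,W_k$ are open and $W_k\cap\mathcal G(U_k)\ne\emptyset$. By $(\alpha)$, the open set $O_k:=W_k\cap\inte\cl\mathcal G(U_k)$ is nonempty, so it contains a point $y'\in\mathcal G(x')$ with $x'\in U_k$. Choose open sets $U_{k+1}\ni x'$ and $W_{k+1}\ni y'$ of diameter at most $2^{-k}$, with $\cl U_{k+1}\subset U_k$ and $\cl W_{k+1}\subset O_k$.

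By completeness there are $\bar x\in\bigcap_kU_k$ and $\bar y\in\bigcap_kO_k$. Each neighborhood of $\bar x$ contains some $U_k$, so $\bar y$ belongs to the left-hand side of \eqref{urs}. Hence $\bar y\in\inte\mathcal G(X)$, contrary to the hypothesis. \qed

\section{Proof of Lemma \ref{lem:lift}}\label{app:lift}

The argument is the standard selection of an almost orthogonal or almost disjoint subsequence; compare \cite{KP}. Let $(\lambda_n)\subset K^+$ be a weak$^*$ null sequence of unit vectors. After passing to a subsequence, we find $g_n\in Y^*$ with $\|\lambda_n-g_n\|\le2^{-n-2}$ such that $\Lambda_0(v):=(g_n(v))_n$ is a bounded operator into some $\ell^r$ with an isometric right inverse $\Theta_0$. This suffices, because then $\|\Lambda-\Lambda_0\|\le1/4$, the operator $\Lambda\Theta_0$ is invertible, and $\Theta_0(\Lambda\Theta_0)^{-1}$ is a right inverse of $\Lambda$.

Let $Y=Y^*$ be a Hilbert space. Choose the subsequence so that the projection of $\lambda_n$ onto the span of its predecessors has norm at most $2^{-n-3}$. Let $(g_n)$ be its Gram--Schmidt orthonormalization, and take $r=2$ and $\Theta_0(a):=\sum_na_ng_n$.

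Let $Y=L^p(\mu)$, so that $\lambda_n\in L^{p'}_+(\mu)$ with $1/p+1/p'=1$. Testing against a strictly positive function in $L^p(\mu)$, we find a subsequence that tends to $0$ almost everywhere. By dominated convergence, a further subsequence satisfies $\|\lambda_i\wedge\lambda_j\|\le2^{-i-j-3}$ for $i\ne j$. Put
\[
h_n:=\Big(\lambda_n-\sum_{j\ne n}\lambda_n\wedge\lambda_j\Big)^+,\qquad g_n:=h_n/\|h_n\| .
\]
Then $\|\lambda_n-h_n\|\le2^{-n-3}$, so $\|\lambda_n-g_n\|\le2^{-n-2}$. Since $h_n\le(\lambda_n-\lambda_j)^+$ for $j\ne n$, the $g_n$ have disjoint supports. Take $r=p$. H\"older's inequality gives $\|\Lambda_0\|\le1$, and $\Theta_0(a):=\sum_na_ng_n^{p'-1}$ is an isometric right inverse. \qed

\section{Proof of Theorem \ref{thm:sharp}(iii) for $p=1$}\label{app:L1}

$(\alpha)$ \emph{The data.} Let $\mathcal F$ be the countable family of nonempty finite subsets of $\NN$. Since $Y=L^1(\mu)$ is infinite-dimensional, there are disjoint sets $\Omega_I$, $I\in\mathcal F$, of finite positive measure. Let $Z$ be the separable Banach space of families $z=(z_I)_{I\in\mathcal F}$ in which $z_I\in c_0$ is supported in $I$ and $\|z\|:=\sum_I\|z_I\|_\infty<\infty$. Define $\Lambda\colon Y\to c_0$, $J\colon Z\to c_0$ and $\Psi\colon Z\to Y$ by
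\[
\Lambda u:=\sum_I\Big(\int_{\Omega_I}u\,d\mu\Big)1_I,\qquad Jz:=\sum_Iz_I,\qquad\Psi(z):=\sum_I\frac{\|z_I\|_\infty}{\mu(\Omega_I)}\,1_{\Omega_I}.
\]
The operators $\Lambda$ and $J$ have norm at most $1$, and $\Lambda$ maps $Q$ to strictly positive sequences. The mapping $\Psi$ is even, continuous and $K$-convex, and $Jz\le\Lambda\Psi(z)$ coordinatewise.

Let $W:=\{w\in\ell^1:\sum_nw_n=0\}$, with the $\ell^1$ norm, and set
\[
X:=\{(u,\zeta,w)\in Y\times Z\times W:J\zeta-\Lambda u=w\},\qquad\Phi((u,\zeta,w),z):=u+\Psi(z-\zeta).
\]
Then $X$ is a Banach space, and $\Phi$ is finite, continuous and $K$-convex. So $(C_3)$ and $(C_5)$ hold, with $Z_0=Z$.

For $x=(u,\zeta,w)\in X$ we have $\Lambda\Phi(x,0)\ge\Lambda u-J\zeta=-w$. If $\Phi(x,0)\in-Q$, then every coordinate of $w$ is positive, which is impossible in $W$. Hence $0=\Phi(0,0)\in\winf({\rm P}^0)$.

$(\beta)$ \emph{For every $T\in\L(Z,Y)$, the operator $U:=J-\Lambda T$ satisfies $U(Z)+W=c_0$.} Otherwise the adjoint of the operator $Z\times W\to c_0$, $(z,w)\mapsto Uz+w$, is not bounded below. So there are unit vectors $f_j\in\ell^1$ with $\|U^*f_j\|\to0$ and $\|f_j|_W\|_{W^*}\to0$. Testing on differences of two unit coordinate vectors shows that $\|f_j\|_\infty\to0$. After passing to a subsequence and making perturbations that tend to $0$ in $\ell^1$, we may assume that the $f_j$ are unit vectors with disjoint finite supports and that $\|U^*f_j\|\le1/2$.

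Fix $m$, and let $I$ be the union of the supports of $f_1,\dots,f_m$. For $j\le m$, let $z^j\in Z$ have the single nonzero component $z^j_I:=\operatorname{sign}f_j$. Then $\|z^j\|=1$ and $f_j(Jz^j)=1$, so
\[
\|Tz^j\|_1\ge f_j(\Lambda Tz^j)=1-f_j(Uz^j)\ge1/2 .
\]
Also $\|\sum_{j\le m}\epsilon_jz^j\|=1$ for all signs $\epsilon_j$. Average over the signs, and use Khintchine's inequality, with its absolute constant $c>0$, followed by the Cauchy--Schwarz inequality:
\[
\|T\|\ge\mathbb E\Big\|\sum_{j\le m}\epsilon_jTz^j\Big\|_1\ge c\int\Big(\sum_{j\le m}|Tz^j|^2\Big)^{1/2}d\mu\ge\frac c{\sqrt m}\sum_{j\le m}\|Tz^j\|_1\ge\frac{c\sqrt m}2 .
\]
This is impossible for large $m$.

$(\gamma)$ \emph{There is no multiplier.} Let $T\in\L(Z,Y)$ and $k\in Q$. By $(\beta)$ there are $z\in Z$ and $w\in W$ with $Uz-w=-\Lambda k$. Put $u:=Tz-k$. Then $Jz-\Lambda u=w$, so $x:=(u,z,w)\in X$, and
\[
\Phi(x,z)-T(z)=-k\in-Q .
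\]
Thus $T$ is not a multiplier for $(0,0)$. \qed

\end{document}
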